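\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Rem}{Remark}[section]
\newtheorem{Lem}{Lemma}
\newcommand{\eb}{\overline e}
\newcommand{\A}{\mathcal A}
\newcommand{\Lc}{\mathcal L}
\newcommand{\fin}{\hfill$\square$\medskip}

\title{Centred perturbations of a logistic fishery:\\ the critical capacity at every jump rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Should a manager keep a larger stock when the stock is exposed to risk? We study a discounted logistic fishery with costly, bounded effort, whose biomass undergoes bounded proportional jumps of mean zero at Poisson times. For every jump rate there is a critical capacity: risk raises the optimal harvesting threshold if the maximal effort is above it, and lowers the threshold if the maximal effort is below it. We find the asymptotics of this capacity for frequent jumps and, uniformly over all jump rates, for small jumps. For small symmetric jumps it is equivalent to the critical capacity under Brownian noise of the same variance $\sigma^2$. Expressed as a fishing mortality, the Brownian critical capacity is below $2F+\sigma^2$ for every $\sigma>0$, where $F$ is the optimal deterministic fishing mortality. It is above $2F$ if the discount rate is at most four fifths of the growth rate.
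\end{abstract}

\noindent Recommendations for Resource Managers (logistic growth, centred proportional shocks):
\begin{itemize}
\item If the deterministic optimum employs more than half of the fleet and the discount rate is at most $4/5$ of the growth rate, sufficiently small symmetric shocks lower the profit-maximizing stock, whatever their frequency.
\item Sufficiently small symmetric shocks raise that stock if the maximal fishing mortality exceeds, by a fixed margin, twice the deterministic one plus the variance per unit time.
\item With any fixed fleet, very frequent shocks drive the profit-maximizing threshold down to the open-access level.
\end{itemize}

\section{Introduction}

Whether uncertainty is a reason to conserve is an old question in resource economics \cite{Reed}, \cite{Pindyck}, \cite{Saphores}, \cite{Sethi}. For diffusion models with costless harvesting at an unlimited rate, volatility raises the optimal threshold \cite{AH}. Real fleets have a limited capacity. Threshold policies are then still optimal in the usual diffusion models \cite{AS}, \cite{HNUW}. For the long-run yield, Ekstr\"om, Mata and Saarinen \cite{EMS} show that the threshold increases with the capacity and tends to the unconstrained one. On the other hand, the computations of Hening and Tran \cite{HT} show strong noise leading to maximal harvesting. So the answer must depend on the size of the fleet.

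Loisel \cite{Loisel} found a simple form of this dependence in a Piecewise Deterministic Markov Process (PDMP) model \cite{Davis}, of the kind used for fisheries by Ryan and Hanson \cite{RH}. By his Proposition 2.6(ii), symmetric jumps raise the threshold if the equilibrium effort is less than half of the maximal effort, and lower it if it is more than half. We call this the half-capacity rule. It comes from a derivative at jump rate zero followed by an expansion in the jump size, so it gives no information at a prescribed jump rate.

Our goal is to find what replaces this rule on the whole range of jump rates. For logistic growth and bounded centred jumps, we show that a single critical capacity decides the sign of the effect of risk. The main results, Propositions \ref{Brown} and \ref{Unif}, locate this capacity for Brownian noise of any variance, and for small jumps uniformly in the jump rate. The two halves of Loisel's rule behave differently. The half concerning small fleets extends to all jump rates, under a condition on the discount rate. The half concerning large fleets holds on an explicit range of variances and is eventually reversed. To our knowledge the bounds are new for Brownian noise as well.

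Section 2 presents the model, defines the critical capacity and treats frequent jumps. Section 3 treats Brownian noise and small jumps, with an application to symmetric kernels. The proofs are in the appendices.

\section{The model with centred updates of the biomass}

\subsection{The biomass process and the control problem}

Between updates, the biomass $X_t\in(0,\infty)$ follows
$$\frac{dX_t}{dt}=G(X_t)-qe(t)X_t,\qquad G(x)=rx(1-x/K).$$
The effort $e(t)$ is an adapted process with values in $[0,\eb]$, and $\eb$ is called the capacity. At the times of a Poisson process of rate $\lambda>0$, the biomass is multiplied by independent copies of
$$Y=1+\epsilon Z,\qquad 0<\epsilon\le1 .$$
The law of $Z$ is fixed throughout. It has compact support in $(-1,\infty)$, with $E[Z]=0$ and $E[Z^2]>0$. The biomass may jump above $K$. The jump kernel is $Q[\phi](x)=E[\phi(xY)]$, and the variance per unit time is
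$$\sigma^2=\lambda\epsilon^2E[Z^2].$$
In the \emph{Brownian model} the updates are replaced by an It\^o term $\sigma X_t\,dB_t$ with $\sigma>0$. All statements of this section hold for both models.

With price $p$, cost $c$ and discount rate $\delta$, the value function is
$$V(x)=\sup_{e(\cdot)}J(x,e),\qquad J(x,e)=E_x\Big[\int_0^\infty e^{-\delta t}(pqX_t-c)e(t)\,dt\Big].$$
All parameters are positive, and we assume that the open-access level $x_\infty=c/(pq)$ is less than $K$. The golden-rule biomass of the unperturbed fishery \cite{Clark} is the root $x_d\in(x_\infty,K)$ of
\begin{equation}\label{golden}
\frac{2r}{K}x^2-\Big(r-\delta+\frac{rx_\infty}{K}\Big)x-\delta x_\infty=0 .
\end{equation}
The effort that sustains it is $e_d=G(x_d)/(qx_d)$.

\subsection{The value function and the critical value}

We first need the form of the optimal control, without any smallness assumption.

\begin{Pro}\label{Thr}
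The function $V(x)-px+(c/q)\ln x$ is continuously differentiable and strictly concave, and it has a maximizer $x^*$. It is optimal to use no effort below $x^*$, the effort $\eb$ above $x^*$, and the effort $\min\{\eb,G(x^*)^+/(qx^*)\}$ at $x^*$.
\end{Pro}

The proof is in Appendix A. As in \cite{Loisel}, the threshold $x^*$ is called the critical value. Risk calls for precaution when $x^*>x_d$.

\subsection{The critical capacity}

\begin{Pro}\label{Cap}
For every $\lambda$ and $\epsilon$ (for every $\sigma$ in the Brownian model) there is a critical capacity $\eb_c\in(e_d,\infty)$ such that, for all $\eb>0$,
$$\operatorname{sign}(x^*-x_d)=\operatorname{sign}(\eb-\eb_c).$$
\end{Pro}

For diffusions under the long-run yield criterion, a closely related statement follows from \cite[Section 6]{EMS}. That argument uses the speed measure, which is not available with jumps.

No fixed fleet stays above the critical capacity as the jump rate grows. Put $H=\lambda E[Y\ln Y]$, and $H=\sigma^2/2$ in the Brownian model.

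\begin{Pro}\label{Large}
As $\sigma^2\to\infty$, uniformly in $\epsilon\in(0,1]$:

(i) for fixed $\eb$, the critical value $x^*$ tends to $x_\infty$;

(ii) $\displaystyle q\eb_c\sim\ln\Big(\frac{x_d}{x_\infty}\Big)\frac{H}{\ln H}$.
\end{Pro}

Both propositions are proved in Appendix B.

\section{The model with small updates}

\subsection{Brownian perturbations}

Write $\eb_B(\sigma^2)$ for the critical capacity of the Brownian model. For the lower bound we use the condition
\begin{equation}\tag{C}
\delta Kx_\infty\le rx_d^2 .
\end{equation}
It holds for all prices and costs when $\delta\le4r/5$.

\begin{Pro}\label{Brown}
For every $\sigma>0$:

(i) $\eb_B(\sigma^2)>2e_d$, provided that (C) holds;

(ii) $\eb_B(\sigma^2)<2e_d+\sigma^2/q$.
\end{Pro}

The proof is in Appendix C. Each bound compares the two sides of the threshold by a reflection. For (i) we apply a projective reflection to the marginal value of the stock. For (ii) we apply the inversion $x\mapsto x_d^2/x$ to the Green function.

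\subsection{The critical capacity at every jump rate}

When $\lambda\epsilon$ is bounded, the biomass returns to the threshold after a few jumps and does not behave like a diffusion. This regime is described by an auxiliary PDMP on $\mathbb R$ with parameters $\beta>0$ and $\theta>1$. It moves up at speed $1$ below $0$, moves down at speed $\theta-1$ above $0$, rests at $0$, and receives additive jumps distributed as $Z$ at rate $\beta$.

By Lemma \ref{Frozen} in Appendix D, there is a number $\Theta(\beta)\in(1,\infty)$ such that the stationary mean of this process is positive for $\theta<\Theta(\beta)$ and negative for $\theta>\Theta(\beta)$. With $Z^-=\max(-Z,0)$, we set
$$\Theta(0)=\frac{E[Z^2]}{E[(Z^-)^2]},\qquad \Theta(\infty)=2 .$$

\begin{Pro}\label{Unif}
The function $\Theta$ is continuous on $[0,\infty]$, and $\Theta\equiv2$ if $Z$ is symmetric. The function $\eb_B$ is continuous, with $\eb_B(0+)=2e_d$. As $\epsilon\to0$,
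$$\eb_c(\lambda,\epsilon)=\frac{1+o(1)}2\;\Theta\Big(\frac{\lambda\epsilon}{qe_d}\Big)\;\eb_B\big(\lambda\epsilon^2E[Z^2]\big),$$
uniformly in $\lambda\in(0,\infty)$.
\end{Pro}

Thus the two characteristics of the perturbation act on separate scales. Its asymmetry matters for jump rates up to order $1/\epsilon$, and its variance matters from order $1/\epsilon^2$ on.

\subsection{Application to symmetric jump kernels}

\begin{Cor}\label{Half}
Let $Z$ be symmetric and let $\eta>0$. There is $\epsilon_0>0$, independent of $\lambda$ and $\eb$, such that for all $\epsilon\le\epsilon_0$ and all $\lambda>0$:

(i) if (C) holds and $\eb\le(2-\eta)e_d$, then $x^*<x_d$;

(ii) if $\eb\ge(2+\eta)e_d+\lambda\epsilon^2E[Z^2]/q$, then $x^*>x_d$.
\end{Cor}

Take $\eb>(2+\eta)e_d$ and $\epsilon\le\epsilon_0$. The critical value equals $x_d$ at $\lambda=0$, exceeds $x_d$ on the range of jump rates given by (ii), and tends to $x_\infty<x_d$ by Proposition \ref{Large}. It is therefore not monotone in the jump rate.

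\begin{Rem}\label{Margin}
The margin $\eta$ cannot be removed from (i). For symmetric $Z$ and every sufficiently small $\epsilon$, we have $\eb_c<2e_d$ when $\lambda$ is small enough.
\end{Rem}

Proposition \ref{Unif}, the corollary and the remark are proved in Appendix D.

\section{Conclusion}

In a logistic fishery with bounded centred proportional jumps, precaution is optimal exactly when the fleet exceeds a critical capacity. For small symmetric jumps this capacity follows one curve, which depends on the perturbation only through its variance. The half-capacity rule is the value of that curve at the origin. The curve stays below $2e_d+\sigma^2/q$, stays above $2e_d$ under (C), and grows like $\sigma^2/\ln\sigma^2$.

Our results compare $x^*$ with $x_d$; they do not give the sign of $dx^*/d\lambda$ at each jump rate. We have not proved that $\eb_B$ is increasing, which would make the reversal unique in the Brownian model. The updates of the growth rate considered in \cite{Loisel} are not treated here.

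\section*{Appendix A}

\noindent{\bf Units.} In all the appendices we measure biomass in units of $x_d$, time in units of $K/(rx_d)$ and money in units of $px_d$. We keep the letters $r,\delta,\lambda,\sigma,H$ for the rescaled quantities, and $c$ now stands for $x_\infty/x_d\in(0,1)$. Put
$$u=qe,\quad M=q\eb,\quad a=qe_d,\quad s=\sigma^2/2,\quad \gamma=\delta c,\quad z=x-1 .$$
The drift is $x(r-x-u)$, the gain is $(x-c)u$, and $x_d=1$. By (\ref{golden}),
$$r=1+a,\qquad a=(1+\delta)(1-c).$$
Condition (C) reads $\gamma\le1$. If $\gamma>1$, then $r=2+\delta-c-\gamma<1+\delta-1/\delta\le5\delta/4$. So $\delta\le4r/5$ implies (C).

Let $\Lc\phi=\lambda(Q[\phi]-\phi)$, or $\Lc\phi=sx^2\phi''$ in the Brownian model. This operator vanishes on affine functions and commutes with $x\,d/dx$. Define
$$\Phi=x-c\ln x,\qquad W=V-\Phi,\qquad f=(x-c)(r-x)-\delta\Phi+\Lc\Phi .$$
Since $\Lc\Phi$ is constant,
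$$xf'(x)=-P(x),\qquad P(x)=(x-1)(2x+\gamma)=(2+\gamma)z+2z^2 .$$
Subtracting $\Phi$ is the classical reduction used for most rapid approach paths \cite{SS}, \cite{Clark}, \cite{Reed}.

\medskip\noindent{\bf Proof of Proposition \ref{Thr}.}
Let $\Pi_t$ be $\exp(rt-\int_0^tu)$ times the product of the jump factors up to time $t$ (times $e^{\sigma B_t-st}$ in the Brownian model). Then $X_t=x\Pi_t/(1+x\int_0^t\Pi)$. All moments of $\sup_{t\le T}X_t$ are finite. All moments of $X_t$ are bounded in $t$, because $\frac d{dt}E[X_t^n]\le C_nE[X_t^n]-nE[X_t^{n+1}]$. For a fixed control process,
\begin{equation}\label{dJ}
x\,\partial_xJ(x,u)=E\Big[\int_0^\infty u_tX_t\,e^{-\int_0^t(\delta+X)}dt\Big]\in[0,M].
\end{equation}
Hence $V$ is nondecreasing and locally Lipschitz, and $W\to-\infty$ at $0$ and at $\infty$.

\emph{Concavity.} Let $X^1,X^2$ start from $x_1\ne x_2$ with controls $u^1,u^2$ and the same noise. Put
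$$\bar X=\frac{X^1+X^2}2,\qquad \bar u=\frac{u^1X^1+u^2X^2}{X^1+X^2}\in[0,M],\qquad \Delta=\ln\frac{\bar X}{\sqrt{X^1X^2}}\ge0 .$$
The process $\bar X$ has the same multiplicative noise, and its per capita drift is at most $r-\bar X-\bar u$. So the biomass started from $\bar X_0$ with control $\bar u$ stays above $\bar X$. The noise cancels in $\Delta$, and $\dot\Delta\le(u^1+u^2)/2-\bar u$. The instantaneous gain of $\bar u$ is therefore at least the mean of the two gains plus $c\dot\Delta$. Integrating by parts,
\begin{equation}\label{mid}
V(\bar X_0)+c\Delta_0\ \ge\ \frac{J(x_1,u^1)+J(x_2,u^2)}2+c\delta\,E\Big[\int_0^\infty e^{-\delta t}\Delta_t\,dt\Big].
\end{equation}
Thus $W$ is concave. Let $x^*$ be a maximizer.

\emph{Optimality.} In the jump model, conditioning on the first jump \cite{Davis}, \cite{Loisel} and subtracting $\Phi$ gives
$$W(x)=\sup\int_0^\infty e^{-(\delta+\lambda)t}\,(f+\lambda Q[W])(x(t))\,dt,$$
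the supremum being over deterministic controlled paths. Since $W$ is concave, it has one-sided directional derivatives $dW(x;\cdot)$. Dynamic programming on $[0,t]$, with $t\downarrow0$, gives at every $x$
\begin{equation}\label{BHJ}
\delta W=f+\Lc W+\max_{0\le u\le M}dW\big(x;x(r-x-u)\big).
\end{equation}
For the Brownian model we use the following standard fact \cite[Section 1.4]{Krylov}. For a controlled diffusion on a compact interval, with Lipschitz data and a diffusion coefficient bounded away from zero, the value of the problem stopped at the exit time is $\mathcal C^2$ and solves the Bellman equation. By dynamic programming this applies to $V$ on each compact subinterval of $(0,\infty)$. So $W$ is $\mathcal C^2$ and (\ref{BHJ}) holds.

By concavity, the feedback in the statement attains the maximum in (\ref{BHJ}) everywhere. It defines a unique process; in the Brownian model this is because $\ln X$ has constant volatility and a nonincreasing drift. Along this process $e^{-\delta t}V(X_t)$ plus the accumulated discounted gain is a martingale. Letting $t\to\infty$ shows that the feedback is optimal.

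Applying (\ref{mid}) to optimal controls now gives strict concavity. Finally, if $u$ is optimal from $x$, the differentiable function $J(\cdot,u)-\Phi$ touches the concave function $W$ from below at $x$. So $W$ is differentiable, hence $\mathcal C^1$, and $xV'(x)$ is given by (\ref{dJ}). \fin

\section*{Appendix B}

\noindent{\bf Occupation measures.} Let $u(x)$ be the feedback of Proposition \ref{Thr} with an arbitrary threshold $b$ in place of $x^*$, and start the biomass at $b$. Define a measure $m=m_{b,M}$ and an operator $\A$ by
$$\int\phi\,dm=E_b\Big[\int_0^\infty\phi(X_t)\,e^{-\int_0^t(\delta+X)}dt\Big],\qquad
\A\phi=x(r-x-u(x))\phi'+\Lc\phi-(\delta+x)\phi .$$
The first term of $\A\phi$ is zero where the drift is zero. Dynkin's formula, localization and the moment bounds of Appendix A give
\begin{equation}\label{D}
\int\A\phi\,dm=-\phi(b).
\end{equation}
This holds when $|\phi|$ is bounded by a polynomial and $\A\phi$ is bounded on at least one side by a polynomial. In the jump model $\phi$ must be locally Lipschitz, and $\mathcal C^1$ off $b$. In the Brownian model $\phi'$ must be locally Lipschitz.

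Write $m_k=\int x^kdm$ and $\Lc x^k=\psi(k)x^k$. For $k\ge0$, (\ref{D}) gives
\begin{equation}\label{mom}
(k+1)m_{k+1}+k\int ux^kdm=b^k+(kr-\delta+\psi(k))\,m_k .
\end{equation}
In particular $\delta m_0+m_1=1$ and $2m_2\le b+r$. Since $\A(x-c)=-P-ux$, we also have
\begin{equation}\label{ux}
\int ux\,dm=b-c-\int P\,dm .
\end{equation}
Put $v=xV'$ and $w=xW'=v-(x-c)$. From $w(x^*)=0$, (\ref{dJ}) and (\ref{ux}) we obtain
\begin{equation}\label{rule}
\int ux\,dm=x^*-c\quad\mbox{and}\quad\int P\,dm=0\qquad\mbox{for }b=x^*.
\end{equation}
In particular $c\le x^*\le c+M$. A characterization of this type is used for L\'evy processes with convex costs in \cite{NPY}.

\medskip\noindent{\bf Proof of Proposition \ref{Cap}.}
\emph{Small capacity.} Let $M\le a$ and suppose $b=x^*\ge1$. By (\ref{rule}), $am_1\ge1-c$, so $m_1\ge1/(1+\delta)\ge m_0$. Then $\int z\,dm\ge0$ and $\int P\,dm>0$, contradicting (\ref{rule}). So $x^*<1$.

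\emph{Large capacity.} Suppose $b=x^*\le1$, and let $C$ denote constants independent of $M$. Equation (\ref{mom}) with $k=2$, together with $b\ge c$, gives $\int_{x>b}(1+x^2)\,dm\le C/M$. By (\ref{rule}),
$$\gamma\int(b-x)^+dm\le\int P^-dm=\int P^+dm\le C/M .$$
The convex function $\phi=((b-x)^+)^2$ satisfies $\Lc\phi\ge0$. Moreover $\Lc\phi\ge1/C$ holds $m$-almost everywhere on $[b/2,b]$. So (\ref{D}) gives $m([b/2,b])\le C\int(b-x)^+dm$. The same bound is immediate for $m((0,b/2))$. Altogether $1=\delta m_0+m_1\le C/M$. Hence $x^*>1$ for large $M$.

\emph{Continuity.} If $M'<M$, multiplying a control by $M'/M$ increases the biomass. So the values satisfy $(M'/M)V_M\le V_{M'}\le V_M$. By strict concavity, $x^*$ is continuous in $M$. There is therefore a capacity $M_c>a$ for which $x^*=1$.

\emph{Uniqueness.} Let $w_c$ be the function $w$ for the capacity $M_c$. The drift does not vanish off $x=1$, and it has nonzero one-sided limits at $1$. So (\ref{BHJ}) shows that $w_c$ has the regularity needed in (\ref{D}). Applying $x\,d/dx$ to (\ref{BHJ}) gives
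\begin{equation}\label{wc}
\A w_c=P\quad\mbox{off }x=1,\mbox{ for the capacity }M_c.
\end{equation}
In the jump model this holds at $1$ too, because $m(\{1\})>0$ and both sides have integral zero. For $x>1$ we have $w_c'=W'+xW''<0$.

For any $M>a$ define, with $m=m_{1,M}$,
\begin{equation}\label{I}
I(M)=-\int P\,dm=\int ux\,dm-(1-c).
\end{equation}
Replacing $M_c$ by $M$ changes $\A$ only on $x>1$. So (\ref{D}) applied to $w_c$ gives
\begin{equation}\label{sign}
I(M)=(M-M_c)\int_{x>1}x|w_c'|\,dm,\qquad\mbox{hence}\quad\operatorname{sign}I(M)=\operatorname{sign}(M-M_c).
\end{equation}
By (\ref{rule}), $x^*=1$ implies $I(M)=0$. So $M_c$ is the only capacity with $x^*=1$, and the statement follows by continuity. \fin

\noindent{\bf Proof of Proposition \ref{Large}.}
In the jump model, Taylor's formula gives
$$\psi(k)=k(k-1)\,\lambda\epsilon^2E\Big[Z^2\int_0^1(1-t)(1+t\epsilon Z)^{k-2}dt\Big],\qquad H=\psi'(1).$$
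Hence, in both models and uniformly in $\epsilon$,
$$\psi(k)=k(k-1)H\,e^{O(|k-1|)},\qquad H=s\,e^{O(\epsilon)},$$
with $\epsilon=0$ for the Brownian model. So $H\to\infty$. For bounded $b$, (\ref{mom}) gives
\begin{equation}\label{big}
m_k=O(1/H)\ \mbox{ for each fixed }k\in(0,1),\qquad m_2=O(1),\qquad m_3=O(H).
\end{equation}
By H\"older's inequality $m_1\to0$. For fixed $M$ and $b=x^*$, (\ref{rule}) gives $0\le x^*-c\le Mm_1\to0$. This proves (i).

For (ii), fix $\ell>0$ and take $b=1$, $\theta=\ell/\ln H$ and $M=\theta H$. By (\ref{mom}) with $k=1$ and (\ref{I}),
$$I(M)=c-2m_2+o(1).$$
In particular $\int ux\,dm=O(1)$. Also $\int(M-u)x\,dm\le Mm_{1/2}\to0$. Hence $m_1=O(1/M)$. Since $M^\theta=O(1)$, it follows that $m_{1+\theta}\le m_1^{1-\theta}m_2^\theta=O(1/M)$. Now $\psi(1+\theta)=(1+\theta)M+O(\theta M)$, so (\ref{mom}) with $k=1+\theta$ gives
$$(2+\theta)m_{2+\theta}=1+(1+\theta)\int(M-u)x^{1+\theta}dm+O(1+\theta M)\,m_{1+\theta}=1+o(1).$$
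Given $\eta\in(0,1)$, choose $k\in(0,1)$ with $(1-\eta)(2-k)<1$. By (\ref{big}),
$$\int_{x\le H^{1-\eta}}x^2dm\le H^{(1-\eta)(2-k)}m_k\to0,\qquad
\int_{x\ge H^{1+\eta}}x^{2+\theta}dm\le H^{-(1+\eta)(1-\theta)}m_3\to0 .$$
Between these two levels, $x^\theta$ lies between $e^{\ell(1-\eta)}$ and $e^{\ell(1+\eta)}$. As $\eta$ is arbitrary, $2m_2\to e^{-\ell}$, and $I(M)\to c-e^{-\ell}$. This limit changes sign at $\ell=\ln(1/c)$, and (\ref{sign}) gives (ii). \fin

\section*{Appendix C}

We consider the Brownian model at its critical capacity $M=q\eb_B$. Put $a_-=a$, $a_+=M-a>0$ and $v_0=1-c=a/(1+\delta)$. We must prove that $a_+>a$ under (C), and that $a_+<a+2s$.

The function $v=xV'$ is $\mathcal C^1$, with $0\le v\le M$ and $v(1)=v_0$. It satisfies $v\le x-c$ for $x\ge1$. By (\ref{wc}), $\A v=-ux$ off $1$.

Let $r_-=r$ and $r_+=r-M$, and let $\theta_\pm$ be the positive root of $s\theta(\theta-1)+r_\pm\theta=\delta$. In terms of the confluent hypergeometric functions of Kummer and Tricomi,
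$$\phi_-=x^{\theta_-}\,{}_1F_1(\theta_-+1;2\theta_-+r_-/s;x/s),\qquad
\phi_+=x^{\theta_+}\,U(\theta_++1,2\theta_++r_+/s,x/s)$$
solve $\A\phi=0$ on $(0,1)$ and $(1,\infty)$ respectively. The function $\phi_-$ is a series of powers with positive coefficients, so $x\phi_-'/\phi_-$ is positive and increasing. The solutions not proportional to $\phi_-$ are unbounded at $0$. Hence $v=v_0\phi_-/\phi_-(1)$ on $(0,1]$, and $v(0+)=0$. The function $\phi_+$ is positive, and $\phi_+$ and $\phi_+'$ tend to $0$ at infinity. The equation excludes a positive local maximum, so $\phi_+'\le0$.

Put $g(z)=v(1+z)-v_0$ for $z\ge0$, and $g_-(\zeta)=v_0-v(1-\zeta)$ for $0\le\zeta<1$. With $x=1+z$ and $y=1-\zeta$, the equation for $v$ becomes
\begin{align}
sxg''-(a_++z)g'-g+a_+-\frac\delta x(g-v_0z)&=0,\label{R}\\
\mathcal B[g_-]:=syg_-''-(a+\zeta)g_-'-g_-+a-\frac\delta y(g_--v_0\zeta)&=0.\label{L}
\end{align}

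\begin{Lem}\label{Shape}
On $(0,\infty)$ the function $g$ is positive and concave, and $0\le g'\le1$.
\end{Lem}

\noindent{\it Proof.} By (\ref{R}), $g$ has no negative local minimum. If $g$ were negative at a point, it would be negative and nonincreasing from there on. Then (\ref{R}) would give $g''\le-a_+/(sx)$, which is impossible for a bounded function. So $g\ge0$. As $g\le z$, we get $0\le v'(1)\le1$.

For $x>1$, differentiating the equation gives
$$s(xv'')'=(2+\delta/x)v'-\delta v/x^2+(a_++z)v''.$$
So $v'$ has no negative local minimum. If $v'(x_1)<0$, then $v'\le v'(x_1)$ beyond $x_1$, contradicting $v\ge0$. Hence $v'\ge0$.

The function $R=x^2v''$ satisfies $sR(1+)=a_+(v'(1)-1)\le0$ and
$$sR''=\frac{a_++z}{x}R'+\frac{\delta+3x}{x^2}R+4v' .$$
So $R$ has no positive local maximum. If $R$ were positive at a point, it would stay positive. Then $v$ would be eventually nondecreasing and strictly convex, hence unbounded. Thus $g$ is concave and $g'\le1$. Since $g\equiv0$ does not solve (\ref{R}), $g$ is positive. \fin

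\noindent{\bf Proof of Proposition \ref{Brown}(i).} Suppose that $\gamma\le1$ and $a_+\le a$. We first show that
\begin{equation}\label{excess}
\delta(g-v_0z)\le(1-z/2)^+g\qquad(z>0).
\end{equation}
We may assume $g(z)>v_0z$. By concavity $g(t)\ge v_0t$ on $[0,z]$, so (\ref{R}) gives $((a_++t)g)'\le a_+$ there. Hence $g\le a_+z/(a_++z)\le az/(a+z)$, that is, $v_0z\ge g\,(a+z)/(1+\delta)$. Therefore
$$0<\delta(g-v_0z)\le\gamma\Big(1-\frac z{c+\gamma}\Big)g .$$
Since $\gamma\le1$ and $c+\gamma\le2$, this gives (\ref{excess}).

We now reflect $g$. For $0\le z\le3$ put
$$N=1+\frac{2z}3,\qquad \zeta=\frac zN\in[0,1],\qquad \tilde g(\zeta)=\frac{g(z)}N .$$
Then $\tilde g'=Ng'-\frac23g$ and $\tilde g''=N^3g''$. Also $yN=1-z/3$ and $yN^3=x-\frac4{27}z^3$. Substituting in $\mathcal B$ and subtracting (\ref{R}), we find
$$\mathcal B[\tilde g]=-\frac{4s}{27}z^3g''+(a-a_+)(1-g')+\frac{2a}3(g-zg')
+\frac{4z}3\Big[\frac gN-\frac{\delta(g-v_0z)}{x(1-z/3)}\Big].$$
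The first three terms are nonnegative by Lemma \ref{Shape}. By (\ref{excess}), the bracket is at least $g/N-g/x>0$ for $0<z<3$.

By (\ref{L}), $\tilde g-g_-$ is thus a strict subsolution on $(0,1)$ of a linear equation whose zero-order coefficient is negative. It vanishes at $\zeta=0$. Its limit at $\zeta=1$ is $g(3)/3-v_0$, which is nonpositive by (\ref{excess}). By the maximum principle it is negative on $(0,1)$, and Hopf's lemma gives $\tilde g'(0)<g_-'(0)$. But both derivatives equal $v'(1)$, a contradiction. \fin

\noindent{\bf Proof of Proposition \ref{Brown}(ii).}
\emph{Step 1: Green identities.} On each side of $1$ we use the variable $t=|\ln x|$, and we put $y=e^{-t}$ and $\zeta=1-y$. Thus $x=y$ on the left and $x=1/y$ on the right. Let $n_\pm(t)$ be $x^{r_\pm/s}e^{-x/s}\phi_\pm(x)$, normalized by $n_\pm(0)=1$. For $h$ equal to $w$, $z$ or $z^2$, integration by parts gives
\begin{equation}\label{Green}
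\int_0^\infty\frac{\A h}x\,n_\pm\,dt=\mp sh'(1).
\end{equation}
The boundary term at $x=\infty$ decays exponentially. The one at $x=0$ is $O(x^{\theta_--1+r/s})$, and this exponent equals $\delta/(s\theta_-)>0$.

Put $\tilde n=n_+/y$. Taking $h=w$ gives
\begin{equation}\label{G1}
\int\zeta(2+\gamma y)\,\tilde n\,dt=\int\zeta(2+\gamma/y)\,n_-\,dt=-sw'(1)>0 .
\end{equation}
Taking $h=z$ gives $\int[a_\pm+|z|(2+\delta/x)]n_\pm\,dt=s$. Subtract (\ref{G1}) and write $\delta'=\delta-\gamma=\delta v_0<a$:
\begin{equation}\label{G2}
\int y(a_++\delta'\zeta)\,\tilde n\,dt=\int(a+\delta'\zeta/y)\,n_-\,dt .
\end{equation}
Taking $h=z^2$ on the left gives
\begin{equation}\label{G3}
\int2sy\,n_-\,dt=\int(2a\zeta+3\zeta^2+\delta\zeta^2/y)\,n_-\,dt .
\end{equation}

\emph{Step 2: $\tilde n$ and $n_-$ cross once.} In this step a prime on $n_\pm$, $\rho_\pm$ or $\kappa$ is a derivative in $t$. Let $\rho_\pm=-n_\pm'/n_\pm$ and $\alpha_\pm=\mp sx\phi_\pm'(x)/\phi_\pm(x)\ge0$. Then
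$$s\rho_-=\alpha_-+a+\zeta,\qquad s\rho_+=\alpha_++a_++\zeta/y,$$
and $\A\phi_\pm=0$ becomes the Riccati equation $s\rho_\pm'=\alpha_\pm(\rho_\pm\pm1)-\delta$. The function $\kappa=\rho_+-\rho_--1=-\frac d{dt}\ln(\tilde n/n_-)$ therefore satisfies
$$s\kappa'=\big(\alpha_++s(\rho_-+2)\big)\kappa+(\rho_-+2)\Big[\frac{3s\alpha_-}{\alpha_-+a+\zeta+2s}-(a_+-a-s)-\frac{\zeta^2}y\Big].$$
The bracket is decreasing in $t$, because $\alpha_-$ and $y$ decrease while $\zeta$ increases. After multiplication by a positive integrating factor, $\kappa$ is thus first increasing and then decreasing, one of the two phases being possibly empty. Moreover $\kappa\to\infty$, since $\rho_-$ is bounded and $\rho_+\to\infty$. So $\{\kappa>0\}$ is an unbounded interval. The ratio $\tilde n/n_-$ starts at $1$, is nondecreasing up to some point, and then decreases to $0$. Hence there is $t_0<\infty$ such that $\tilde n\ge n_-$ before $t_0$ and $\tilde n\le n_-$ after $t_0$.

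\emph{Step 3: conclusion.} Since $y<1<1/y$, (\ref{G1}) implies $\int\zeta(\tilde n-n_-)\,dt>0$. In particular $t_0>0$. The weight $\omega=y(a_+/\zeta+\delta')$ is positive and decreasing, so
$$\int\omega\zeta(\tilde n-n_-)\,dt\ge\omega(t_0)\int\zeta(\tilde n-n_-)\,dt>0 .$$
Suppose $a_+\ge a+2s$. Using (\ref{G2}) and then (\ref{G3}),
\begin{align*}
0&>\int\big[y(a_++\delta'\zeta)-a-\delta'\zeta/y\big]n_-\,dt
\ \ge\ \int\big[2sy-a\zeta-\delta'\zeta^2(1+1/y)\big]n_-\,dt\\
&=\int\big[a\zeta-\delta'\zeta^2+3\zeta^2+\gamma\zeta^2/y\big]n_-\,dt .
\end{align*}
The last integrand is positive because $\delta'<a$ and $\zeta<1$. This is a contradiction. \fin

\section*{Appendix D}

We return to the jump model. We fix $M>a$ and put $a_+=M-a$, $a_-=a$ and $m=m_{1,M}$. By (\ref{sign}), locating $M_c$ amounts to finding the sign of
\begin{equation}\label{Iz}
I(M)=-(2+\gamma)\int z\,dm-2\int z^2dm .
\end{equation}
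Constants $C$ may depend on $M$, but not on $\lambda$ or $\epsilon$. Let $\mathcal N=\{x:|z|\le2\epsilon\sup|Z|\}$. For small $\epsilon$, no jump from outside $\mathcal N$ reaches or crosses $1$.

\begin{Lem}\label{Moments}
Let $S_k=\int_{x\ne1}|z|^k(1+z^2)\,dm$. For small $\epsilon$ and all $\lambda>0$,
$$S_0\le C\lambda\epsilon,\qquad S_k\le C_k\,s(s+\epsilon)^{k-1}\quad(k=1,2,\dots),\qquad m(\mathcal N)\le\frac C{\lambda\epsilon}.$$
\end{Lem}

\noindent{\it Proof.} Recall that $m_0$, $m_1$ and $m_2$ are bounded. For $\phi=|z|^{k+1}$ and $x\ne1$,
$$\Lc\phi-\A\phi=(\delta+x)|z|^{k+1}+(k+1)x(a_\pm+|z|)|z|^k\ge|z|^k(1+z^2)/C .$$
At $x=1$ the left side is zero. So (\ref{D}) gives $S_k\le C\int\Lc\phi\,dm$. For $k=0$ we have $\Lc\phi\le C\lambda\epsilon x$. For $k\ge1$, since $Z$ is centred, $\Lc\phi\le C_ksx^2(|z|+\epsilon)^{k-1}$. Hence $S_1\le Cs$ and $S_k\le C_ks(S_{k-1}+\epsilon^{k-1})$ for $k\ge2$. Induction gives the bounds on $S_k$.

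Finally, $\phi=\sqrt{z^2+\epsilon^2}$ is convex with $|\phi'|\le1$, and $\Lc\phi\ge\lambda\epsilon/C$ on $\mathcal N$. By (\ref{D}), $\int\Lc\phi\,dm\le C$. This gives the last bound. \fin

For $\beta\ge0$, let $\xi_t$ be the PDMP with generator
$$\mathcal G\phi(\xi)=(a1_{\xi<0}-a_+1_{\xi>0})\phi'(\xi)+\beta E[\phi(\xi+Z)-\phi(\xi)].$$
Up to a change of time unit, this is the process of Section 3.2 with parameters $\beta/a$ and $M/a$. Let $T$ be its hitting time of $0$. For $j=0,1$ put
$$\varphi_j(\xi)=E_\xi\Big[\int_0^T\xi_t^{\,j}\,dt\Big],\qquad A_j=E[\varphi_j(Z)].$$

\begin{Lem}\label{Frozen}
The functions $\varphi_j$ are continuous, vanish at $0$ and are $\mathcal C^1$ off $0$. There they satisfy $\mathcal G\varphi_j=-\xi^j$ and $|\varphi_j|+|\varphi_j'|\le C(1+\xi^2)$. The function $\Theta$ is well defined, and equals $2$ for symmetric $Z$. If $M\ne a\Theta(\beta/a)$, then $A_1$ has the sign of $a\Theta(\beta/a)-M$.
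\end{Lem}

\noindent{\it Proof.} For some $L$ we have $\mathcal G\xi^2\le-(1+|\xi|)/C+C1_{|\xi|\le L}$. From $[-L,L]$ the process reaches $0$ within a fixed time, with probability bounded below. So the expected time it spends in $[-L,L]$ before $T$ is bounded. Dynkin's formula then gives $E_\xi[\int_0^T(1+|\xi_t|)\,dt]\le C(1+\xi^2)$. Conditioning on the first jump gives the regularity and the equation, and the equation bounds $\varphi_j'$.

For $\beta=0$ we have $2A_1=E[(Z^+)^2]/a_+-E[(Z^-)^2]/a$, which changes sign at $M=a\Theta(0)$.

Let $\beta>0$. The process regenerates at $0$. Its stationary law $\pi$ has a finite first moment, and its mean is $A_1/(A_0+1/\beta)$. The identity $\int\mathcal G\phi\,d\pi=0$, for $\phi=\xi$ and $\phi=(\xi^\pm)^2$, gives
$$a_+\pi(\xi>0)=a\,\pi(\xi<0),\qquad
\beta E[(Z^\pm)^2]\,\pi(\pm\xi\ge0)\le2a_\pm\int\xi^\pm d\pi\le\beta E[Z^2].$$
The first relation implies $\pi(\pm\xi\ge0)\ge a_\mp/M$. The second then shows that the mean is positive for small $a_+$ and negative for large $a_+$.

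When two such processes have the same start and the same jumps, the one with the larger $a_+$ stays below the other. So $\pi$ is stochastically nonincreasing in $a_+$. By the first relation, different values of $a_+$ give different laws. The mean is therefore strictly decreasing in $a_+$, and this defines $\Theta$. If $Z$ is symmetric and $a_+=a$, the mean is zero. \fin

\noindent{\bf Proof of Proposition \ref{Unif}.} We consider sequences $(\lambda,\epsilon)$ with $\epsilon\to0$, and find the limit of $M_c$ in three regimes.

\medskip\emph{(a) If $\lambda\epsilon\to\beta<\infty$, then $M_c\to a\Theta(\beta/a)$.} Put $\xi=z/\epsilon$ and $\chi(x)=\epsilon\varphi_j(\xi)$. We have $\A\chi(1)=\lambda\epsilon A_j$. For $x\ne1$, Lemma \ref{Frozen} gives, uniformly in $x$,
\begin{align*}
\A\chi&=x(r-x-u)\varphi_j'(\xi)+\lambda\epsilon E[\varphi_j(\xi+xZ)-\varphi_j(\xi)]-\epsilon(\delta+x)\varphi_j(\xi)\\
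&=-\xi^j+o(1)(1+\xi^4).
\end{align*}
By Lemma \ref{Moments}, $\int_{x\ne1}(1+\xi^4)\,dm\le S_0+S_4/\epsilon^4=O(\lambda\epsilon)$. So (\ref{D}) gives
$$\int_{x\ne1}\xi^j\,dm=\lambda\epsilon\,\big(A_j\,m(\{1\})+o(1)\big).$$
Since $(1+\delta)m_0=1-\int z\,dm\to1$, the case $j=0$ shows that $m(\{1\})$ has a positive limit. The case $j=1$, together with (\ref{Iz}) and $S_2=o(\lambda\epsilon^2)$, gives
$$I(M)=-\lambda\epsilon^2\big((2+\gamma)A_1\,m(\{1\})+o(1)\big).$$
As $M>a$ is arbitrary, Lemma \ref{Frozen} and (\ref{sign}) prove (a).

\medskip\emph{(b) If $\lambda\epsilon\to\infty$ and $s\to0$, then $M_c\to2a$.} Here $m(\mathcal N)\to0$, $S_1=O(s)$ and $S_2=o(s)$. Put $\mu_\pm=m(\pm z>0)$. Equation (\ref{D}) with $\phi=1$ and $\phi=z$ gives $(1+\delta)(\mu_++\mu_-)\to1$ and $a_+\mu_+-a\mu_-\to0$. Hence $\mu_\pm\to a_\mp/(M(1+\delta))$.

For $\phi=(z^\pm)^2$ we have $\Lc\phi=2sx^21_{\pm z>0}$ outside $\mathcal N$, and $\Lc\phi=O(s)$ on $\mathcal N$. So (\ref{D}) gives $a_\pm\int z^\pm dm=s\mu_\pm+o(s)$. Therefore
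$$\frac{I(M)}s\to\frac{2+\gamma}{M(1+\delta)}\Big(\frac{a_+}a-\frac a{a_+}\Big),$$
which has the sign of $M-2a$.

\medskip\emph{(c) If $s\to s_0\in(0,\infty)$, then $M_c\to M_B:=q\eb_B(2s_0)$.} Now $m(\mathcal N)\to0$ and each moment of $m$ is bounded. Let $w_B$ be the function $w$ of Appendix C for $s_0$. On $(0,1)$ the functions $x^jw_B^{(j)}$, $j\le3$, are bounded, by the series for $\phi_-$. On $(1,\infty)$ they are polynomially bounded, by Lemma \ref{Shape} and (\ref{R}). Also $w_B'$ is Lipschitz near $1$.

By Taylor's formula, $\Lc w_B-s_0x^2w_B''$ is $o(1)$ times a polynomial outside $\mathcal N$, and $\A w_B$ is bounded on $\mathcal N$. So (\ref{D}) and (\ref{wc}) give
$$I(M)=(M-M_B)\int_{x>1}x|w_B'|\,dm+o(1).$$
On the other hand, (\ref{I}) gives $I(M)=M\int_{x>1}x\,dm-(1-c)+o(1)$. By Lemma \ref{Shape} and (\ref{G1}), $0<|w_B'(1)|\le|w_B'|\le1$ on $(1,\infty)$. If $\int_{x>1}x\,dm$ tended to $0$ along a subsequence, the two expressions for $I(M)$ would have different limits. So this integral is bounded below. For $M\ne M_B$, $I(M)$ thus eventually has the sign of $M-M_B$, which proves (c).

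\medskip\emph{Continuity.} Let $\beta_n\in[0,\infty)$ tend to $\beta\in[0,\infty]$. By (a), we can choose $(\lambda_n,\epsilon_n)$ such that $\epsilon_n(1+\beta_n)$, $|\lambda_n\epsilon_n-\beta_n|$ and $|M_c-a\Theta(\beta_n/a)|$ are all at most $1/n$. Applying (a) or (b) to this sequence gives $\Theta(\beta_n/a)\to\Theta(\beta/a)$. The same diagonal argument, with (c) and (b), shows that $\eb_B$ is continuous and that $\eb_B(0+)=2e_d$.

\medskip\emph{Uniformity.} Any sequence with $\epsilon\to0$ has a subsequence that lies in one of the regimes (a), (b), (c), or along which $s\to\infty$. In the three regimes, the ratio
$$\frac{2M_c}{\Theta(\lambda\epsilon/a)\,q\eb_B(2s)}$$
tends to $1$ by the limits just proved. If $s\to\infty$, then $\Theta(\lambda\epsilon/a)\to2$ and $H\sim s$. By Proposition \ref{Large}(ii), both $M_c$ and $q\eb_B(2s)$ are equivalent to $\ln(1/c)\,s/\ln s$. So the ratio tends to $1$ in this case too. \fin

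\noindent{\bf Proof of Corollary \ref{Half}.} Since $\Theta\equiv2$, the ratio $\eb_c/\eb_B$ tends to $1$ uniformly in $\lambda$. Part (i) follows from Propositions \ref{Cap} and \ref{Brown}(i). For (ii), Proposition \ref{Brown}(ii) and $\eb_B(\sigma^2)=o(\sigma^2)$ at infinity give
$$\sup_{\sigma>0}\ \frac{\eb_B(\sigma^2)}{(2+\eta)e_d+\sigma^2/q}<1,$$
and we conclude by Proposition \ref{Cap}. \fin

\noindent{\bf Proof of Remark \ref{Margin}.} Take $M=2a$, and let $w_0$ be the function $w$ of the unperturbed problem. It has at most linear growth and solves
$$x(r-x-u)w_0'-(\delta+x)w_0=P,\qquad w_0(1)=0.$$
Expanding on each side of $1$ gives
$$w_0(1+z)+w_0(1-z)=\frac{2\gamma}{3a}|z|^3+O(z^4).$$
So $E[w_0(Y)]>0$ for symmetric $Z$ and small $\epsilon$. Fix such an $\epsilon$. By (\ref{D}) and Lemma \ref{Moments}, as $\lambda\to0$,
$$I(2a)=\int\Lc w_0\,dm=\frac{\lambda\,E[w_0(Y)]}{1+\delta}+o(\lambda).$$
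This is positive for small $\lambda$, so $M_c<2a$ by (\ref{sign}). \fin

\end{document}
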